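# On Infinite Subclasses of One-Sided Classes of Computable Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of computable languages is one-sided if some machine converges to 1 exactly on its members. It is two-sided if the machine can also be made to converge to 0 on all other computable languages. Case, Kinber, Sharma and Stephan proved that an oracle makes all one-sided classes two-sided iff it is high. They asked whether every infinite one-sided class has at least an infinite two-sided subclass.

We answer this question negatively and make their lower bound hereditary. There is an infinite one-sided class of finite sets such that a recursively enumerable oracle makes some infinite subclass two-sided only if the oracle is high. The same holds for all oracles which are below the halting problem and compute no diagonally nonrecursive function, and neither of these two restrictions can be dropped. In contrast, a PA oracle below the halting problem provides infinite two-sided subclasses for all infinite one-sided classes iff it is not low₃. Finally, every one-sided class splits into two one-sided classes which are two-sided relative to low₂ oracles, and low₂ cannot be improved to low.

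## 1 Introduction

Suppose that a machine is shown the characteristic function of a computable language and has to find out whether the language belongs to a class $\mathcal A$. It may be impossible to make its guesses converge to the right answer. One can then ask for less: the machine may reject members of $\mathcal A$, provided that it accepts infinitely many of them and rejects every nonmember. This paper studies how much such a concession helps.

Classification in the limit descends from Gold's model of learning [7]. Wiehagen and Smith [20] studied it for computable machines, while Ben-David [2] and Kelly [10] studied its topological side. Stephan [19] compared one-sided and two-sided classifiers which have to be correct on all sets. Case, Kinber, Sharma and Stephan [5] required correctness only on the computable sets, and we work in their model.

Their Theorems 6.1 and 6.2 measure the distance between the two kinds of classifier. Every high oracle makes every one-sided class two-sided, and only high oracles do so for the class of cofinite sets. The hardness of that class is lost on passing to subclasses, since the sets $\{x,x+1,\ldots\}$ form an infinite two-sided class. The problem closing Section 6 of [5] asks whether every infinite one-sided class has such a subclass.

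Negative answers were known for classification from positive data [5, Theorem 5.4] and for classification of all sets [19]. Both settings demand more of the two-sided classifier. We know of no published answer in the model of [5].¹ Our main result gives the answer together with a hereditary form of the lower bound.

> **Main Theorem.** There is an infinite one-sided class $\mathcal A$ of finite sets which is two-sided only relative to high oracles and has the following further property. If an oracle $U\le_T K$ makes some infinite subclass of $\mathcal A$ two-sided, then $U$ is high or computes a diagonally nonrecursive function. If $U$ is recursively enumerable, then it is high.

Say that an oracle has the *subclass property* if, relative to it, every infinite one-sided class has an infinite two-sided subclass. The question of [5] is whether the empty oracle has this property.

Section 2 collects definitions and quoted results. Section 3 proves the Main Theorem. It follows that a recursively enumerable oracle has the subclass property iff it is high.

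Section 4 gives a second lower bound, which also applies to oracles computing diagonally nonrecursive functions: no low₃ oracle has the subclass property. The proof rests on a strengthening of Lachlan's major subsets.

Section 5 contains matching upper bounds. A PA oracle below $K$ has the subclass property iff it is not low₃. Furthermore, every one-sided class splits into two parts for which low₂ oracles suffice. So no class makes highness hereditarily necessary for all oracles below $K$.

Section 6 shows that the restriction to oracles below $K$ is needed as well. Some oracle has the subclass property although it is not high and computes no diagonally nonrecursive function.

¹ Theorem numbers refer to the manuscript of [5] entitled *On the Classification of Computable Languages*. We have not compared it with the full text of the journal version.

## 2 Basic Definitions and Results

Sets of numbers are identified with their characteristic sequences. We write $\sigma\preceq A$ if the binary string $\sigma$ is a prefix of $A$, and $A{\restriction}n$ for the prefix of length $n$. The halting problem is $K$, the jump of $U$ is $U'$, and "r.e." abbreviates "recursively enumerable".

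Recall that a set $S$ is $\Sigma_2$ iff it is r.e. in $K$. Equivalently, there is a recursive $\{0,1\}$-valued function $R$ such that $x\in S$ iff $R(x,s)=1$ for almost all $s$. We call such an $R$ an *approximation* to $S$.

**Definition 2.1** A *classifier* is a total function from binary strings to $\{0,1\}$. Let $\mathcal A$ be a class of computable sets.

- $\mathcal A$ is *one-sided* if there is a recursive classifier which converges to 1 on a computable set $A$ iff $A\in\mathcal A$.
- $\mathcal A$ is *$U$-two-sided* if some $U$-recursive classifier converges to 1 on every member of $\mathcal A$ and to 0 on every other computable set.

The oracle $U$ has the *subclass property* if every infinite one-sided class has an infinite $U$-two-sided subclass.

An oracle $U$ is *high* if $K'\le_T U'$. It is *low$_n$* if $U\le_T K$ and $U^{(n)}\equiv_T\emptyset^{(n)}$; low means low₁. It is *DNR* if it computes a total function $f$ with $f(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. It is *PA* if such an $f$ can be taken $\{0,1\}$-valued. A function $h$ *dominates* $g$ if $h(n)>g(n)$ for almost all $n$.

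The following results are used without proof.

**Fact 2.2** [5, Theorem 6.1] *If $U$ is high, then all one-sided classes are $U$-two-sided.*

**Fact 2.3** (Kjos-Hanssen, Merkle and Stephan [11, Theorem 5.1]; Rupprecht [16], see [4, Theorem 4.2]) *The following are equivalent.*

(a) *$U$ is high or DNR.*

(b) *Some $U$-recursive function agrees with each recursive function at only finitely many places.*

(c) *There are uniformly $\Pi^0_1(U)$ nowhere dense classes whose union contains all computable sets.*

**Fact 2.4**

(a) (Arslanov [1]) *Every r.e. DNR oracle computes $K$, and hence is high.*

(b) (Martin [15]) *If $V\le_T Z$ and some $Z$-recursive function dominates all $V$-recursive functions, then $V''\le_T Z'$.*

(c) (Jockusch [8]) *If $U$ is PA, then some uniformly $U$-recursive sequence of sets contains all computable sets.*

(d) (Jockusch and Soare [9]) *There is a low PA oracle.*

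The last fact consists of the relativized splitting and jump theorems of Sacks and a standard consequence of the latter; see [18, Chapters VII and VIII].

**Fact 2.5** *Let $Z$ be any oracle.*

(a) *Every set r.e. in $Z$ is the disjoint union of two sets $E_0,E_1$ which are r.e. in $Z$ and satisfy $(E_j\oplus Z)'\equiv_T Z'$.*

(b) *If $V\ge_T Z'$ is r.e. in $Z'$, then $V\equiv_T U'$ for some $U\ge_T Z$ which is r.e. in $Z$.*

(c) *For each $n$, some $U\ge_T Z$ which is r.e. in $Z$ satisfies $U^{(n)}\not\equiv_T Z^{(n)}$ and $U^{(n+1)}\equiv_T Z^{(n+1)}$.*

## 3 Hereditary Hardness and High Oracles

Blum and Blum [3] introduced locking sequences, after which a learner never changes its mind. Analogously, say that $\tau$ *locks* a classifier $M$ if $M(\eta)=M(\tau)$ for all $\eta\succeq\tau$. A set of strings is *dense* if every string has an extension in it.

**Lemma 3.1** *Let $U$ be neither high nor DNR. If a $U$-recursive classifier $M$ converges on every computable set, then its locking strings are dense.*

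**Proof** Suppose that no extension of $\sigma$ locks $M$. Let $\mathcal C_n$ consist of all sets $Y$, computable or not, such that $M$ is constant on
$$\{\sigma\eta:\eta\preceq Y,\ |\eta|\ge n\}.$$
These classes are uniformly $\Pi^0_1(U)$. If $\mathcal C_n$ contained all extensions of some $\eta$ with $|\eta|\ge n$, then $\sigma\eta$ would lock $M$. So each $\mathcal C_n$ is nowhere dense. Every computable $Y$ lies in some $\mathcal C_n$, because $M$ converges on $\sigma Y$. This contradicts Fact 2.3. ∎

The members of our class will converge to a single set $X$, which has to lock all relevant classifiers at once. The construction of $X$ adapts Kurtz's method [12] of obtaining weakly 1-generic sets from a function that is hard to dominate.

**Lemma 3.2** *There is a set $X\le_T K'$ which has a prefix in every dense $\Pi_2$ set $L$ of strings such that $K'\not\le_T L\oplus K$.*

**Proof** Let $L_0,L_1,\ldots$ list the $\Pi_2$ sets of strings; this list is uniformly $K'$-recursive. Fix a $K$-recursive enumeration $(K'_s)$ of $K'$. Let $m(n)$ be the least $s\ge n$ with $K'_s{\restriction}n=K'{\restriction}n$. The function $m$ is nondecreasing and $K'$-recursive.

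Suppose that $X{\restriction}n$ is defined. An index $e\le n$ *requires attention at $n$* if no prefix of $X{\restriction}n$ is in $L_e$, but some extension of $X{\restriction}n$ of length at most $m(n)$ is. If no index requires attention, let $X(n)=0$. Otherwise take the least such $e$ and the length-lexicographically least extension $\tau\in L_e$ of $X{\restriction}n$, and let $X(n)=\tau(n)$. Clearly $X\le_T K'$.

By induction, each $e$ requires attention only finitely often. Indeed, suppose that $e$ requires attention after all smaller indices have stopped doing so. Since $m$ is nondecreasing, the construction then selects the same $\tau$ at each step until $\tau\preceq X$. After that, $e$ never requires attention again.

Now let $L_e$ be dense and contain no prefix of $X$. Let $d(n)$ be the least number such that every string of length $n$ has an extension in $L_e$ of length at most $d(n)$. Then $d\le_T L_e$. For almost all $n$ the index $e$ does not require attention, and so $d(n)>m(n)$. Hence $K'{\restriction}n=K'_{d(n)}{\restriction}n$ for almost all $n$, which gives $K'\le_T L_e\oplus K$. ∎

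The next theorem contains the Main Theorem.

**Theorem 3.3** *There is an infinite one-sided class $\mathcal A$ of finite sets with the following properties.*

(a) *For every oracle $U$, the class $\mathcal A$ is $U$-two-sided iff $U$ is high.*

(b) *Let $U\le_T K$ be neither high nor DNR, and let $\mathcal B$ be $U$-two-sided. If $\mathcal A\cap\mathcal B$ is infinite, then $\mathcal B$ contains almost all members of $\mathcal A$ and also an infinite set. In particular, no infinite subclass of $\mathcal A$ is $U$-two-sided.*

(c) *For every r.e. oracle $U$, some infinite subclass of $\mathcal A$ is $U$-two-sided iff $U$ is high.*

**Proof** Take $X$ from Lemma 3.2. By the Limit Lemma there is a $K$-recursive function $\xi$ with $X(x)=\lim_n\xi(x,n)$. Define
$$A_n=\{x<n:\xi(x,n)=1\}\cup\{n\},\qquad \mathcal A=\{A_n:n\in K'\}.$$
The sets $A_n$ are pairwise distinct, so $\mathcal A$ is infinite. Every prefix of $X$ is a prefix of almost all $A_n$.

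The set $S=\{A_n{\restriction}(n+1):n\in K'\}$ is r.e. in $K$. Let $R$ be an approximation to $S$. Put $H(\sigma10^s)=R(\sigma1,s)$ for $s\ge1$, and let $H$ be 0 on all other strings. On the empty set and on infinite sets, $H$ outputs 0 infinitely often. On $\sigma10^\infty$ it converges to 1 iff $\sigma1\in S$. So $\mathcal A$ is one-sided.

(a) High oracles suffice by Fact 2.2. Conversely, let $M\le_T U$ be a two-sided classifier for $\mathcal A$. Given $n$, the oracle $U'$ computes the finite set $A_n$, since $K\le_T U'$. It then computes the limit of $M$ on $A_n$, which is $K'(n)$.

(b) Let $M\le_T U$ be a two-sided classifier for $\mathcal B$, and let $L$ be its set of locking strings. By Lemma 3.1, $L$ is dense. Its complement is r.e. in $U$, and hence in $K$, so $L$ is $\Pi_2$. Furthermore $L\oplus K\le_T U'$, so $K'\not\le_T L\oplus K$. Thus some $\tau\preceq X$ locks $M$.

Almost all members of $\mathcal A$ extend $\tau$. If $\mathcal A\cap\mathcal B$ is infinite, it follows that $M(\tau)=1$. Then $\mathcal B$ contains every computable extension of $\tau$, including $\tau1^\infty$.

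(c) A non-high r.e. oracle is not DNR by Fact 2.4(a), so (b) applies to it. For a high oracle, take $\mathcal A$ itself. ∎

**Corollary 3.4** *Some infinite one-sided class has no infinite two-sided subclass. More generally, let $U$ be r.e., or let $U\le_T K$ be not DNR. Then $U$ has the subclass property iff $U$ is high.*

## 4 Lower Bounds From Major Subsets

Lemma 3.1 says nothing about DNR oracles, so these need a different argument. For r.e. sets $C\subseteq D$ with $D-C$ infinite, $C$ is a *major subset* of $D$ in the sense of Lachlan [13] iff every recursive subset of $D$ is almost contained in $C$.

We need a version, one jump higher, which also controls the subsets of $D$ that are recursive in a given oracle. The use of $\Sigma_3$ guesses in its proof goes back to Lachlan's construction of maximal supersets of low₂ sets [14]; see also [6].

**Theorem 4.1** *Let $V\ge_T K$ be r.e. in $K$, with $V''\le_T K''$. There are $\Sigma_2$ sets $C\subseteq D$ such that $D-C$ is infinite, but $B-C$ is finite for every $V$-recursive $B\subseteq D$.*

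**Proof** The construction is recursive in $K$. Fix $K$-recursive enumerations of $V$ and $K'$. Write $V_s$ for the part of $V$ enumerated by stage $s$. For $n\in K'$, let $t(n)$ be the stage at which $n$ is enumerated; we may assume $t(n)>n$. Note that $K'\not\le_T V$, since otherwise $K'''\le_T V''\le_T K''$.

The set $\Lambda=\{e:\varphi_e^V\text{ is total}\}$ is recursive in $K''$, and hence is $\Sigma_3$ relative to $K$. So there is a $K$-recursive relation "$(e,k)$ *fires* at stage $s$", holding only when $e\le k\le s$, such that
$$e\in\Lambda\iff\text{some pair }(e,k)\text{ fires at infinitely many stages}.$$

An *item* is a pair $(n,E)$ with $E\subseteq\{0,\ldots,n\}$. A stage $s\ge n$ *settles $(n,E)$ for* a set $O$ if the following conditions hold.

- $V_s{\restriction}n=O{\restriction}n$.
- For each $e\in E$, the computation $\varphi_e^{V_s}(n)$ halts within $s$ steps, its output and its queries are below $s$, and $V_s$ agrees with $O$ on these queries.

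This notion depends on $O$ only through $O{\restriction}s$.

Let $D$ be the set of items $(n,E)$ with $n\in K'$. Such an item is *valid* if $t(n)$ settles it for $V$. The invalid members of $D$ form a set r.e. in $K$, because any disagreement between $V_{t(n)}$ and $V$ eventually shows up in the enumeration of $V$.

*Claim 1. For every finite $E\subseteq\Lambda$ there are infinitely many valid items $(n,E)$.*

Given an item $(n,E)$, the oracle $V$ finds a stage $s(n)$ which settles it for $V$. All later stages settle it too, since the sets $V_s$ increase to $V$. If the claim failed, then $t(n)<s(n)$ would hold for almost all $n\in K'$. This would give $K'\le_T V$, and Claim 1 follows.

For $n\in K'$, let $L(n)$ be the finite set of items $(m,F)\in D$ such that $t(m)\le n$ and $t(m)$ settles $(m,F)$ for $V_{t(n)}$. If some item $(n,E)$ is valid, then $V_{t(n)}{\restriction}n=V{\restriction}n$, and therefore
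$$L(n)=\{(m,F):(m,F)\text{ is valid and }t(m)\le n\}.\tag{1}$$

At stage $s$, an item $(n,E)\in D$ with $t(n)\le s$ which has not yet been removed is *removed* if some pair $(e,k)$ satisfies the following conditions.

- $(e,k)$ fires at stage $s$, and $e\notin E$.
- At least $k$ items $(m,F)\in L(n)$ have not been removed before stage $s$ and satisfy $F\cap\{0,\ldots,k\}=E\cap\{0,\ldots,k\}$.

Let $T$ be the set of valid items which are never removed, and let $C=D-T$. Both $C$ and $D$ are r.e. in $K$.

*Claim 2. $T$ is infinite.*

Suppose that $|T|=j$, and let $E_0=\Lambda\cap\{0,\ldots,j\}$. Choose $s_0$ such that no pair $(e,k)$ with $k\le j$ and $e\notin\Lambda$ fires at a stage $s\ge s_0$. Only finitely many items are removed before $s_0$. So by Claim 1, some valid item $(n,E)$ with $E\supseteq E_0$ is removed at a stage $s\ge s_0$. Take such an item with $n$ least, and let $(e,k)$ cause its removal.

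If $k\le j$, then $e\in E_0\subseteq E$ by the choice of $s_0$, contrary to the removal rule. So $k>j$. Then one of the $k$ items $(m,F)$ counted in the rule lies outside $T$. It is valid by (1), so it is removed at some stage $s'\ge s$. But $F\supseteq E_0$ and $m<t(m)\le n$. This contradicts the minimality of $n$.

*Claim 3. If $e\in\Lambda$, then $e\in E$ for almost all $(n,E)\in T$.*

Choose $k$ such that $(e,k)$ fires infinitely often. If the claim failed, infinitely many items $(n,E)\in T$ with $e\notin E$ would share the same set $E\cap\{0,\ldots,k\}$. By (1), one of them has $k$ others in its list $L(n)$. It is removed once $(e,k)$ fires at a stage $s\ge t(n)$, a contradiction.

Finally, let $B\subseteq D$ be $V$-recursive. Let $g(n)=t(n)$ if some item $(n,E)$ belongs to $B$, and let $g(n)=0$ otherwise. This function is total and $V$-recursive, say $g=\varphi_e^V$. A valid item $(n,E)\in B$ with $e\in E$ would satisfy $t(n)=\varphi_e^V(n)<t(n)$, which is impossible. By Claim 3, the set $B-C=B\cap T$ is finite. ∎

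The next theorem turns these sets into a class of languages.

**Theorem 4.2** *Let $V$ be as in Theorem 4.1. There is an infinite one-sided class which has no infinite $U$-two-sided subclass for any $U$ with $U'\le_T V$.*

**Proof** Take $C\subseteq D$ from Theorem 4.1, coded as sets of numbers. Since the complement of $C$ is $\Pi_2$, there is a recursive $q$ such that $x\notin C$ iff $\varphi_{q(x)}$ is total. Let $a_x(0)=x$, and let $a_x(i+1)$ be the running time of $\varphi_{q(x)}(i)$. The relation "$a_x(i)$ is defined and equals $b$" is recursive, and $a_x$ is total iff $x\notin C$.

Fix a Kleene tree, that is, an infinite recursive binary tree without a computable infinite branch. The minimal strings outside this tree form an infinite recursive prefix-free set, which we list without repetition as $\lambda_0,\lambda_1,\ldots$. Every tail of a computable set leaves the tree. Hence every computable set has a unique factorization $\lambda_{b_0}\lambda_{b_1}\cdots$, and the factors can be read off effectively. Define
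$$A_x=\lambda_{a_x(0)}\lambda_{a_x(1)}\cdots\quad(x\notin C),\qquad\mathcal A=\{A_x:x\in D-C\}.$$
The sets $A_x$ are computable and pairwise distinct, so $\mathcal A$ is infinite.

Let $R$ be an approximation to $D$. On input $\sigma$, a classifier $H$ reads off the complete factors $\lambda_{b_0},\ldots,\lambda_{b_r}$. If there is at least one factor and $a_{b_0}(i)=b_i$ for all $i\le r$, then $H(\sigma)=R(b_0,|\sigma|)$. Otherwise $H(\sigma)=0$. On a computable set different from all $A_x$, this classifier converges to 0. On $A_x$ it converges to 1 iff $x\in D$. So $\mathcal A$ is one-sided.

Now let $U'\le_T V$, and let $M\le_T U$ be a two-sided classifier for $\mathcal B\subseteq\mathcal A$. Put $\alpha_{x,s}=\lambda_{a_x(0)}\cdots\lambda_{a_x(r)}$, where $r\le s$ is largest such that $a_x(1),\ldots,a_x(r)$ are all defined and at most $s$. If $x\in C$, these strings are eventually constant in $s$. If $x\notin C$, they grow to $A_x$. In both cases $\lim_sM(\alpha_{x,s})$ exists, so the set
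$$B=\{x:\lim_sM(\alpha_{x,s})=1\}$$
is recursive in $U'$ and hence in $V$.

For $x\notin C$ we have $x\in B$ iff $A_x\in\mathcal B$. Since $C\subseteq D$ and $\mathcal B\subseteq\mathcal A$, it follows that $B\subseteq D$. Therefore $B-C$ is finite, and so is $\mathcal B$. ∎

**Corollary 4.3** *No low₃ oracle has the subclass property. Moreover, there is a single infinite one-sided class none of whose infinite subclasses is two-sided relative to a low oracle.*

**Proof** If $U$ is low₃, then $V=U'$ is r.e. in $K$, computes $K$ and satisfies $V''\equiv_T K''$. So Theorem 4.2 applies. For the second statement, take $V=K$. ∎

## 5 Classification Relative to PA Oracles

Both statements of Corollary 4.3 are optimal in the hierarchy of low$_n$ oracles. The reason is that a PA oracle can apply Gold's identification by enumeration [7] to all computable sets.

Given a sequence $Y_0,Y_1,\ldots$ containing all computable sets, let $\operatorname{ind}(A)$ be the least $i$ with $Y_i=A$. Given a one-sided classifier $H$, let $r(Y)\le\infty$ be the number of prefixes of $Y$ on which $H$ outputs 0. Here $Y$ may be a set or a string.

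**Lemma 5.1** *Let $Y_0,Y_1,\ldots$ be uniformly $U$-recursive and contain all computable sets. If $I\le_T U'$, then $\{A\text{ computable}:\operatorname{ind}(A)\in I\}$ is $U$-two-sided.*

**Proof** Write $I(i)=\lim_sI_s(i)$, where $I_s(i)$ is $U$-recursive and $\{0,1\}$-valued. On input $\sigma$, find the least $i$ with $\sigma\preceq Y_i$ and output $I_{|\sigma|}(i)$. On a computable set $A$, the chosen index converges to $\operatorname{ind}(A)$. ∎

**Theorem 5.2** *Let $U$ be PA, and suppose that no $K'$-recursive function dominates all $U'$-recursive functions. Then $U$ has the subclass property.*

**Proof** Take $Y_0,Y_1,\ldots$ from Fact 2.4(c), and let $H$ be a one-sided classifier for an infinite class $\mathcal A$.

The oracle $K'$ decides whether a program computes a set, whether two such programs compute the same set, and whether the computed set $A$ satisfies $r(A)=n$. So it can list programs for pairwise distinct members $A_0,A_1,\ldots$ of $\mathcal A$, together with the numbers $r(A_i)$. Thus $h(n)=\max_{i\le n}r(A_i)$ is $K'$-recursive.

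By hypothesis, some nondecreasing $g\le_T U'$ satisfies $g(n)\ge h(n)$ for infinitely many $n$. The set $I=\{i:r(Y_i)\le g(i)\}$ is $U'$-recursive. By Lemma 5.1,
$$\mathcal B=\{A\text{ computable}:r(A)\le g(\operatorname{ind}(A))\}$$
is a $U$-two-sided subclass of $\mathcal A$.

Suppose that $g(n)\ge h(n)$. One of the $n+1$ sets $A_0,\ldots,A_n$, say $A$, has $\operatorname{ind}(A)\ge n$. Then $r(A)\le h(n)\le g(\operatorname{ind}(A))$, so $A\in\mathcal B$. As $n$ can be arbitrarily large, $\mathcal B$ is infinite. ∎

**Corollary 5.3** *A PA oracle $U\le_T K$ has the subclass property iff it is not low₃. In particular, some low₄ oracle has the subclass property.*

**Proof** One direction is Corollary 4.3. If $U$ is not low₃, then Fact 2.4(b) with $V=U'$ and $Z=K'$ gives the hypothesis of Theorem 5.2. For the last statement, apply Fact 2.5(c) with $n=3$ to a low PA oracle $Z$. The resulting oracle is PA, lies below $Z'\equiv_T K$, and is low₄ but not low₃. ∎

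A low₄ oracle is not high, so the condition "not DNR" cannot be omitted from Corollary 3.4. If the oracle may depend on the class, then low₂ is enough.

**Theorem 5.4** *Every one-sided class $\mathcal A$ is the disjoint union of two one-sided classes $\mathcal A_0,\mathcal A_1$, each of which is two-sided relative to some low₂ oracle. This fails with "low" in place of "low₂".*

**Proof** Let $H$ be a one-sided classifier for $\mathcal A$. Let $Z$ be low and PA, and take a uniformly $Z$-recursive sequence $Y_0,Y_1,\ldots$ containing all computable sets. The relation $r(Y_i)=n$ is recursive in $Z'\equiv_T K$.

Let $c(n)$ be the least $i\le n$ with $r(Y_i)=n$, if there is one. The range of $c$ is r.e. in $K$. By Fact 2.5(a), it splits into sets $E_0,E_1$ which are r.e. in $K$ and satisfy $(E_j\oplus K)'\equiv_T K'$. Let $N_1$ consist of those $n$ for which $c(n)$ is defined and belongs to $E_1$, and let $N_0$ be its complement. Both sets are $K$-recursive. Define
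$$\mathcal A_j=\{A\in\mathcal A:r(A)\in N_j\}.$$
By the Limit Lemma there are recursive guesses converging to $N_j$. A one-sided classifier for $\mathcal A_j$ outputs 1 on $\sigma$ iff $H(\sigma)=1$ and the guess at stage $|\sigma|$ says that $r(\sigma)\in N_j$.

By Fact 2.5(b) there is $U_j\ge_T Z$, r.e. in $Z$, with $U_j'\equiv_T E_j\oplus K$. Then $U_j\le_T K$ and $U_j''\equiv_T K'$, so $U_j$ is low₂. The function
$$g_j(i)=\max\bigl(\{i\}\cup\{r(Y_k):k\le i,\ k\in E_j\}\bigr)$$
is $U_j'$-recursive. If $n=r(Y_i)$ lies in $N_j$ and $n>i$, then $c(n)$ is defined, is at most $i$ and lies in $E_j$. So $r(Y_i)\in N_j$ always implies $r(Y_i)\le g_j(i)$. Consequently $\{i:r(Y_i)\in N_j\}$ is $U_j'$-recursive, and $\mathcal A_j$ is $U_j$-two-sided by Lemma 5.1.

The last statement follows from Corollary 4.3, since one of the two parts of an infinite class is infinite. ∎

## 6 Oracles Not Below the Halting Problem

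Call an oracle *weak* if it is neither high nor DNR. By Fact 2.3, $Z$ is weak iff every $Z$-recursive function agrees infinitely often with some recursive function. No weak oracle below $K$ has the subclass property. This section constructs a weak oracle which does have it.

We use three forcing constructions of the same form. There are countably many conditions, each carrying a finite sequence called its *stem*. We write $q'\le q$ if $q'$ extends $q$, and $E(q)$ for the set of stems of all $q'\le q$. A *generic* sequence $G$ is the union of the stems along a descending sequence of conditions which meets the countably many density requirements named below.

A *$Z$-functional* $\Phi$ is an oracle machine with $Z$ as a fixed additional oracle. A condition $q$ *handles* $\Phi$ if one of the following holds.

(H1) For some $x$, there is no $w\in E(q)$ such that $\Phi^w(x)$ is defined.

(H2) There is a recursive function $p$ with the following property. For every $q'\le q$ there are infinitely many $x$ such that $\Phi^w(x)=p(x)$ for some $w\in E(q')$.

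Suppose that for every $Z$-functional $\Phi$, the conditions handling it are dense. Then for generic $G$, each $\Phi^G$ is partial or agrees infinitely often with a recursive function. So $Z\oplus G$ is weak.

**Lemma 6.1** *Let $Z$ be weak, $\Phi$ a $Z$-functional and $q$ a condition. Suppose that $R_0,R_1,\ldots$ are uniformly r.e. in $Z$ and satisfy the following.*

(a) *For all $i$ and $x$, there is $w\in R_i$ such that $\Phi^w(x)$ is defined.*

(b) *For every $q'\le q$, there is $i$ with $R_i\subseteq E(q')$.*

*Then $q$ handles $\Phi$.*

**Proof** Let $f(i,j)$ be the first value $\Phi^w(\langle i,j\rangle)$ found with $w\in R_i$. The function $j\mapsto(f(0,j),\ldots,f(j,j))$ is $Z$-recursive, so it agrees infinitely often with some recursive function $F$. Let $p(\langle i,j\rangle)$ be entry number $i$ of $F(j)$, or 0 if there is no such entry. For every $i$ there are infinitely many $j$ with $p(\langle i,j\rangle)=f(i,j)$. Together with (b), this gives (H2). ∎

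The second case of the next proof protects finitely many infinite paths, an idea taken from Kumabe–Slaman forcing; see [17].

**Lemma 6.2** *Let $Z$ be weak and $\mathcal A$ an infinite one-sided class. There is $G$ such that $Z\oplus G$ is weak and $\mathcal A$ has an infinite $(Z\oplus G)$-two-sided subclass.*

**Proof** Let $H$ be a one-sided classifier for $\mathcal A$. Call a set $W$ of strings *sparse* if every computable set has only finitely many prefixes in $W$. Let $\mathcal A_W$ consist of the computable sets $A$ having a prefix $\tau\in W$ such that $H(\eta)=1$ whenever $\tau\preceq\eta\preceq A$. Then $\mathcal A_W\subseteq\mathcal A$.

If $W$ is sparse, then $\mathcal A_W$ is $W$-two-sided. The classifier outputs 1 on $\sigma$ iff $\sigma$ has a prefix $\tau\in W$ such that $H(\eta)=1$ whenever $\tau\preceq\eta\preceq\sigma$. On a computable set outside $\mathcal A_W$, each of the finitely many candidates $\tau$ is eventually refuted. So it suffices to obtain a sparse $W\le_T Z\oplus G$ with $\mathcal A_W$ infinite, while keeping $Z\oplus G$ weak.

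*Case 1: Some sparse $S\le_T Z$ contains infinitely many prefixes of members of $\mathcal A$.*

The conditions are all finite sequences of numbers. If no extension of $q$ satisfies (H1) for $\Phi$, then Lemma 6.1 applies to the sets $E(q')$ with $q'\le q$. So $Z\oplus G$ is weak for generic $G$. The set
$$W=\{\sigma\eta:\sigma\in S,\ |\eta|=G(|\sigma|)\}$$
is sparse and recursive in $Z\oplus G$.

Consider a condition $q$ and finitely many members of $\mathcal A$. Since $S$ is sparse, some $\sigma\in S$ with $|\sigma|\ge|q|$ is a prefix of a member $A\in\mathcal A$ different from these. Choosing $G(|\sigma|)$ large enough puts $A$ into $\mathcal A_W$. Hence $\mathcal A_W$ is infinite for generic $G$.

*Case 2: There is no such $S$.*

Let $X$ be an accumulation point of $\mathcal A$ in Cantor space. Then $X$ is not computable, since otherwise the strings which differ from $X$ exactly in their last bit would witness Case 1. Moreover,
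$$\text{every }\Pi^0_2(Z)\text{ class containing }X\text{ has a computable member.}\tag{2}$$
Indeed, such a class consists of the sets with infinitely many prefixes in some $S\le_T Z$. If it had no computable member, then $S$ would be sparse. Since every prefix of $X$ is a prefix of a member of $\mathcal A$, this $S$ would witness Case 1.

A stem is now a finite sequence of pairwise incomparable strings of strictly increasing length. Write $[w]$ for the class of sets extending some string of the stem $w$. For a class $Q$, let $\operatorname{Ext}(w,Q)$ be the set of stems extending $w$ in which no added string is a prefix of a member of $Q$.

A condition is a triple $(w,P,N)$ such that $w$ is a stem, $P\supseteq[w]$ is clopen, $N$ is a finite class of computable sets, and $P$ is disjoint from $N\cup\{X\}$. A condition $(w',P',N')$ extends it if $w'\in\operatorname{Ext}(w,P)$, $P'\supseteq P$ and $N'\supseteq N$. Thus
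$$E(w,P,N)=\operatorname{Ext}(w,P\cup N\cup\{X\}).$$

Given a condition, choose $A\in\mathcal A$ outside $P\cup N\cup\{X\}$. This is possible because the accumulation point $X$ lies outside the closed class $P\cup N$. Every sufficiently long prefix of $A$ can be appended to the stem, and $H$ is constantly 1 along $A$ from such a prefix on.

So for generic $G$, the set $W$ of strings occurring in $G$ makes $\mathcal A_W$ infinite. The set $W$ is sparse because its strings are incomparable. It is recursive in $G$ because their lengths increase.

It remains to handle a $Z$-functional $\Phi$ below a given condition $(w,P,N)$. Assume that no extension satisfies (H1). For any set $Y$, call $(w',P')$ *$Y$-admissible* if $w'\in\operatorname{Ext}(w,P)$ and $P'\supseteq P\cup[w']$ is a clopen class disjoint from $N\cup\{Y\}$. For such a pair let
$$R^Y(w',P')=\operatorname{Ext}(w',P'\cup N\cup\{Y\}).$$
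Admissibility and membership in this set are uniformly decidable relative to $Y$.

Let $\mathcal S$ consist of all $Y\notin P$ such that, for every $Y$-admissible $(w',P')$ and every $x$, some $v\in R^Y(w',P')$ makes $\Phi^v(x)$ defined. This is a $\Pi^0_2(Z)$ class, and it contains $X$ by our assumption. By (2) it has a computable member $Y$.

We apply Lemma 6.1 to $q=(w,P,N\cup\{Y\})$ and the sets $R^Y(w',P')$. Hypothesis (a) holds since $Y\in\mathcal S$. For (b), let $(w',P_1,N_1)\le q$. Choose a clopen class $Q$ which contains $X$ and all members of $N_1-(N\cup\{Y\})$, and which is disjoint from $N\cup\{Y\}$. Such a class exists because $X$ is not computable. Then $(w',P_1\cup Q)$ is $Y$-admissible and
$$R^Y(w',P_1\cup Q)\subseteq E(w',P_1,N_1).$$
So $q$ handles $\Phi$, and $Z\oplus G$ is weak for generic $G$. ∎

**Theorem 6.3** *Some oracle which is neither high nor DNR has the subclass property.*

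**Proof** There are only countably many infinite one-sided classes. Iterating Lemma 6.2 gives weak sets $Z_0\le_T Z_1\le_T\cdots$ such that each of these classes has an infinite $Z_n$-two-sided subclass for some $n$. It suffices to find a weak $G$ which computes every $Z_n$.

Stems are now finite sequences over $\{0,1,\#\}$. Column $c$ consists of the positions $\langle c,0\rangle,\langle c,1\rangle,\ldots$, and its *content* is the binary word obtained by deleting the symbols $\#$.

A condition is a pair $(w,\pi)$, where $\pi$ assigns to each of finitely many columns either a finite binary word or one of the sets $Z_n$. The stem $w$ must *respect* $\pi$, meaning that the content of each column $c\in\operatorname{dom}\pi$ is a prefix of $\pi(c)$. Conditions are ordered by extension in both coordinates.

A generic $G$ computes every $Z_n$. Indeed, one can always assign $Z_n$ to an unused column, and one can always write a further bit of $Z_n$ into that column.

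Let $\Phi$ be an ordinary Turing functional, and assume that no extension of $(w,\pi)$ satisfies (H1). Choose $n$ such that $Z_n$ computes all values of $\pi$. Consider a stem $w'$ which extends $w$ and respects $\pi$, and a finite set $F$ of columns outside $\operatorname{dom}\pi$. Let $R(w',F)$ consist of the extensions of $w'$ which respect $\pi$ and add only $\#$ to the columns in $F$. These sets are uniformly $Z_n$-recursive.

We have $R(w',F)=E(w',\pi_F)$, where $\pi_F$ extends $\pi$ by assigning to each column in $F$ its content in $w'$. So hypothesis (a) of Lemma 6.1 holds. If $(w',\pi')\le(w,\pi)$, then
$$R(w',\operatorname{dom}\pi'-\operatorname{dom}\pi)\subseteq E(w',\pi'),$$
which gives hypothesis (b). By Lemma 6.1 with the weak oracle $Z_n$, the condition $(w,\pi)$ handles $\Phi$. Hence a generic $G$ is weak. ∎

Below $K$, our results decide the subclass property for every oracle which is high, low₃, PA or not DNR. They leave the remaining oracles open.

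**Problem** Which oracles $U\le_T K$ that are DNR, but are not PA, high or low₃, have the subclass property?
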